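\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Online Classifier Selection without Labels - Minimax Regret for Compressible Label Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner in a stream mining system sees the context of each instance, pays to call one of $K$ binary classifiers, and never receives a label. We find its minimax regret, up to logarithmic factors, when a known model compresses the hidden label sequence to $H$ nats per slot. We assume that the instances are independent given the labels, with fixed class-conditional laws, and that the problem is $\alpha$-H\"older in a $d$-dimensional context. The label frequency is stable and known, and so is the balanced accuracy of one reference classifier that is better than chance. Let $a$ and $b$ be known lower bounds on the mutual information between a label and one observation, under an optimal policy and under the most informative policy. When $b>H$, the exponent of the horizon in the minimax regret is $\frac{\alpha+d}{2\alpha+d}$ if $a>H$, which is the exponent of supervised learning. It is $\frac{2\alpha+d}{3\alpha+d}$ if $a<H$, and it takes the critical value $\frac{3\alpha+2d}{5\alpha+2d}$ if $a=H$. A single formula describes the whole transition. When $b<H$ and the reference classifier is also weak, the minimax regret is linear. The upper bound holds for every label model, and the lower bounds hold for the worst one.
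\end{abstract}

\section{Introduction}\label{sec:intro}

Network security, surveillance and health monitoring systems classify long streams of data with the help of several classifiers, whose accuracies are unknown and depend on the context of the data. Each call costs time or communication, so a learner must find out which classifier to call for which context. In many deployments nobody ever reports whether a prediction was correct.

Tekin and van der Schaar \cite{source} modeled classifier selection as a contextual bandit problem. With labels, they obtained regret of order $T^{(2\alpha+d)/(3\alpha+d)}$ over $T$ slots, up to a logarithm. They also asked what an \emph{unsupervised learner} can achieve. They observed that it can rely on supervised peers who see the same contexts, and gave an example with linear regret when there are no such peers. The obstacle looks severe: with one call per instance, the learner cannot even check whether two classifiers agree.

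The experiments in \cite{source} point to another resource. The best context there was the previous label, because attacks come in bursts. The label sequence was therefore highly compressible. In this paper we determine how much compressibility is worth to a learner that sees no labels at all.

Suppose that a known model compresses the labels to $H$ nats per slot. We assume that the instances are independent given the labels, with fixed class-conditional laws and H\"older dependence on the context. The learner knows the label frequency, which is stable over time, and the balanced accuracy of one reference classifier that is better than chance. The errors of different classifiers may be arbitrarily dependent. The learner also knows that an optimal policy extracts at least $a$ nats per slot about the label, and that some policy, possibly a costly one, extracts at least $b$. We prove that the minimax regret, taken over all such label models, has the following exponents in $T$.
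\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Regime & Exponent & $\alpha=d=1$\\ \hline
$H<a\le b$ & $(\alpha+d)/(2\alpha+d)$ & $2/3$\\
$H=a<b$ & $(3\alpha+2d)/(5\alpha+2d)$ & $5/7$\\
$a<H<b$ & $(2\alpha+d)/(3\alpha+d)$ & $3/4$\\
$0<b<H$, weak reference classifier & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
The first exponent is optimal even when every label is revealed. The third is the exponent that \cite{source} obtains with labels. The critical exponent between them comes from a dichotomy that drives both our algorithm and our lower bound.

To describe it, let $\gamma=a-H$ and pick $m>\max(\gamma,0)$. If the observed predictions can be compressed by $m$ nats per slot, they supply the equivalent of $m$ labels per slot for free. Otherwise they leave only $m-\gamma$ nats per slot of uncertainty about the labels. Costly calls in a fraction of order $m-\gamma$ of a block then give useful guesses for the \emph{whole} block. A regret budget of $\epsilon$ per slot buys $\epsilon/(m-\gamma)$ labels per slot in this way. The worst label model makes the two options equally good, so that $m(m-\gamma)=\epsilon$.

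Section \ref{sec:related} reviews earlier work. Section \ref{sec:form} gives the model and the main theorems. Section \ref{sec:alg} presents and analyzes the algorithm, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:disc} discusses consequences and limitations, and Section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

With labels, classifier selection is a nonparametric contextual bandit problem, whose optimal exponent is $(\alpha+d)/(2\alpha+d)$ \cite{slivkins,perchet}. Cooperative versions appear in \cite{source,companion}.

Most methods for estimating accuracies without labels need several conditionally independent predictions or views of each instance \cite{dawid,jaffe,steinhardt}. A known label frequency can suffice when the errors are symmetric \cite{donmez}. Unsupervised sensor selection \cite{hanawal,verma} has regret guarantees, and obtains them by comparing the outputs of a cascade under a dominance condition. Our learner sees one prediction per instance, and we assume none of these relations between errors.

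The closest statistical work concerns hidden Markov models. Abraham, Gassiat and Naulet \cite{abraham} give minimax rates for estimating the emission densities of a two-state chain from passive observations. Like them, we estimate class-conditional laws from covariances with a function of other observations. Sequential label statistics have also been used to train classifiers \cite{liu}, and the idea that redundancy reveals an unknown transformation goes back to Shannon's unicity distance \cite{shannon}. In our problem the labels form an individual sequence, and the learner's choices determine both its reward and its information. Table \ref{tab:comp} summarizes the comparison. Our three noncritical regimes resemble the easy, hard and hopeless games of finite partial monitoring \cite{bartok}. The critical regime has no counterpart there.

We borrow several techniques. The policy update and its inductive analysis follow \cite{agarwal,falcon}. We use online-to-batch conversion \cite{cesa} and cross-fitting \cite{chern}. Revealing a few symbols in order to resolve many is familiar from coding theory \cite{measson}. The lower bounds rest on channel resolvability \cite{wyner,han}, in the high-probability form of Cuff \cite{cuff}, which we adapt to adaptively chosen channels.

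\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & \cite{source,companion} & \cite{dawid,jaffe,steinhardt} & \cite{hanawal,verma} & \cite{abraham} & This work\\ \hline
Supervision & labels & independence & dominance & Markov labels & compressible labels\\ \hline
Seen per instance & one prediction & several views & a cascade & the instance & one prediction\\ \hline
Criterion & regret & estimation & regret & estimation & regret\\ \hline
\end{tabular}
\caption{Sources of supervision in related work.}\label{tab:comp}
\end{table}

\section{Problem Formulation}\label{sec:form}

A hidden label sequence $y_1,\dots,y_T\in\{0,1\}$ is fixed in advance. The instances $s_t$ are independent, and $s_t$ has law $P_{y_t}$, where $P_0$ and $P_1$ are unknown. Each instance includes a context $x_t\in[0,1]^d$, $d\ge1$. There are $K$ binary classification functions $f_1,\dots,f_K$, which may reside at other learners. Calling $f_k$ has a known cost $d_k\in[0,1]$. In slot $t$ the learner sees $x_t$, selects $k_t$, and sees and outputs $z_t=f_{k_t}(s_t)$. It observes nothing else.

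Logarithms are natural and $h$ is the binary entropy. We write $\Lambda=\log T$ and $B=\Lambda\sqrt T$.

\begin{assumption}\label{as:label}
The learner knows $p\in(0,1)$, $H>0$ and a distribution $q$ on $\{0,1\}^T$ such that, for every interval $J$ of slots,
\[
q(y_J)\ge e^{-H|J|-B},\qquad \Big|\sum_{t\in J}(y_t-p)\Big|\le B .
\]
Here $q(y_J)$ is the marginal probability of the labels in $J$.
\end{assumption}

The labels need not be drawn from $q$, which serves only as a compressor. Put $p_1=p$, $p_0=1-p$ and $p_*=\min(p_0,p_1)$. A \emph{generic slot} has a label $Y\sim\mathrm{Bernoulli}(p)$, an instance $S\sim P_Y$ and a context $X$. We write $E_y$ for expectation given $Y=y$. A \emph{table} is a nonnegative function $A(y,z)$ on $\{0,1\}^2$. Its $\ell_1$ norm is $\|A\|$, and $A(\cdot,z)=A(0,z)+A(1,z)$. Let $\phi_k(x)$ be the table with entries $P(Y=y,f_k(S)=z\mid X=x)$.

\begin{assumption}\label{as:holder}
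For known $L>0$ and $\alpha\in(0,1]$, we have $\|\phi_k(x)-\phi_k(x')\|\le L\|x-x'\|_\infty^\alpha$ for all $k,x,x'$.
\end{assumption}

\begin{assumption}\label{as:ref}
The learner knows $\beta=E_1f_1(S)-E_0f_1(S)$, and $\beta\in(0,1)$.
\end{assumption}

Thus the reference classifier $f_1$ has balanced accuracy $(1+\beta)/2$, which may be close to chance. The context distribution is arbitrary and unknown.

\subsection{The Optimal Policy and Its Information}

A policy $\rho$ selects $k$ with probability $\rho(k|x)$. For a table $A$, define
\[
\mu_k(A)=\sum_{y,z}A(y,z)\big(\one\{y=z\}-d_k\big),\qquad
\iota(A)=\sum_{y,z}A(y,z)\log\frac{A(y,z)}{p_yA(\cdot,z)} .
\]
Both are positively homogeneous in $A$. The reward and the information of a policy are
\[
\mu(\rho)=E\sum_k\rho(k|X)\mu_k(\phi_k(X)),\qquad I(\rho)=E\sum_k\rho(k|X)\iota(\phi_k(X)).
\]
The quantity $I(\rho)$ is the mutual information between $Y$ and what the learner sees in a generic slot. A policy is optimal if it attains $\mu^*=\max_\rho\mu(\rho)$.

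\begin{definition}
For $0\le a\le b$, the class $\mathcal P(a,b)$ consists of all $(P_0,P_1,f_1,\dots,f_K)$ satisfying Assumptions \ref{as:holder} and \ref{as:ref} for which some optimal policy has information at least $a$, and some policy has information at least $b$.
\end{definition}

\subsection{The Regret of Learning without Labels}

With $r_t(k)=\one\{f_k(s_t)=y_t\}-d_k$, the regret is
\[
R(T)=\sup_\rho E\sum_{t=1}^T\sum_k\rho(k|x_t)r_t(k)-E\sum_{t=1}^Tr_t(k_t).
\]
Given $q$ and the costs, take the worst case of $R(T)$ over $\mathcal P(a,b)$ and over the sequences satisfying Assumption \ref{as:label}. Minimize it over algorithms that know $T$, $a$, $b$, $q$, the costs and the parameters above. The \emph{minimax regret} $R^*(T)$ is the supremum of this value over $q$ and the costs.

For $\gamma=a-H$ and $\epsilon>0$, let
\begin{equation}\label{eq:m}
w(\epsilon)=\sqrt{\gamma^2+4\epsilon},\qquad m(\epsilon)=\frac{\gamma+w(\epsilon)}2 .
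\end{equation}
Let $\epsilon_T$ be the unique positive solution of
\begin{equation}\label{eq:eps}
K\epsilon^{-2-d/\alpha}=T\,m(\epsilon).
\end{equation}
The left side is the usual number of labeled calls needed for precision $\epsilon$. So $m$ acts as an effective fraction of labeled slots.

\begin{theorem}\label{th:main}
Fix $d,\alpha,L,p,\beta$ and $0<H<b<h(p)$. There are constants $c_0,C,T_0>0$ such that, for all $T\ge T_0$, $4\le K\le T^{c_0}$ and $a\in[0,b]$,
\[
\Lambda^{-4}\,T\epsilon_T\le R^*(T)\le\Lambda^{C}\,T\epsilon_T .
\]
\end{theorem}

The bounds are uniform in $a$, so they cover the entire transition. With $\gamma_c=(K/T)^{\alpha/(5\alpha+2d)}$, equation \eqref{eq:eps} gives, up to constants,
\[
\epsilon_T\asymp
\begin{cases}
(K/(\gamma T))^{\alpha/(2\alpha+d)}, & \gamma\ge\gamma_c,\\
(K/T)^{2\alpha/(5\alpha+2d)}, & |\gamma|\le\gamma_c,\\
(K|\gamma|/T)^{\alpha/(3\alpha+d)}, & \gamma\le-\gamma_c .
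\end{cases}
\]

For the last regime, consider the channel $W_\theta(z|y)=\theta\one\{z=y\}+(1-\theta)p_z$. Let $i(\theta)$ be its mutual information with a Bernoulli$(p)$ input. It increases continuously from $0$ to $h(p)$ as $\theta$ goes from $0$ to $1$.

\begin{theorem}\label{th:linear}
Fix $d,\alpha,L,p,\beta$ and $0<b<H<h(p)$, and suppose that $i(\beta)<H$. There is $c>0$ such that $R^*(T)\ge cT$ for all large $T$, all $K\ge3$ and all $a\in[0,b]$.
\end{theorem}

In the proofs, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and $T$ is large. An event holds \emph{with high probability} (whp) if it fails with probability at most $e^{-c\Lambda^2}$. This notion survives union bounds over polynomially many events. We use the inequalities of Azuma, Bernstein and Hoeffding, the last also for sampling without replacement \cite{hoeffding}.

From $m(w-m)=\epsilon$ and $w=2m-\gamma$ we get, for $\epsilon\le1$,
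\begin{equation}\label{eq:facts}
\begin{gathered}
\max(|\gamma|,2\sqrt\epsilon)\le w\le3,\qquad \epsilon/3\le\epsilon/w\le m\le w,\\
w\le2m\ \text{ if }\gamma>m/2,\qquad mw\le3\epsilon\ \text{ if }\gamma\le m/2 .
\end{gathered}
\end{equation}
We take $c_0\le1/2$. Since $d/\alpha\ge1$, equation \eqref{eq:eps} then gives $(3T)^{-1/3}\le\epsilon_T<1/\Lambda$.

\section{An Online Learning Algorithm for Unsupervised Learners}\label{sec:alg}

Our algorithm, \emph{Classify or Decode} (CoD), works in stages of increasing precision. In each stage it turns predictions into scores and combines the scores through $q$. This gives weights that are correlated with the hidden labels, and the weights replace the labels in estimation.

\subsection{Scores and trainers}

For a table $A$ put $\psi_A(z)=\big(A(1,z)/A(\cdot,z)-p\big)/(p_0p_1)$, with $\psi_A(z)=0$ if $A(\cdot,z)=0$. Let $0<\zeta\le1/2$. The \emph{$(A,\zeta)$-score} $o(z)$ is obtained by rounding $(1-\zeta)\psi_A(z)$ at random, without bias, to one of the two nearest multiples of $\zeta/2$. It is unchanged if $A$ is rescaled, and $|o(z)|\le1+1/p_*$. Moreover,
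\begin{equation}\label{eq:score}
1+(y-p)o(z)\ge(1-\zeta)\frac{A(y,z)}{p_yA(\cdot,z)}+\frac\zeta2 ,
\end{equation}
where the first fraction is read as $1$ if $A(\cdot,z)=0$.

\begin{lemma}\label{lem:score}
Let $A,A'$ be tables, let $o$ be the $(A,\zeta)$-score, and let $e=\zeta\|A'\|+\log(1/\zeta)\|A-A'\|$. Then $|\iota(A)-\iota(A')|\le Ce$, and
\begin{gather*}
\sum_{y,z}A'(y,z)\,E\log\big(1+(y-p)o(z)\big)\ge\iota(A')-Ce,\\
\Big|\sum_{y,z}A'(y,z)\Big(Eo(z)-\frac{(1-\zeta)(y-p)}{p_0p_1}\Big)\Big|\le C\|A-A'\| .
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Call the first sum $\Sigma(A')$. It is linear in $A'$, with coefficients bounded by $C\log(1/\zeta)$. By \eqref{eq:score}, $\Sigma(A)\ge\iota(A)-2\zeta\|A\|$. Since $p_y(1+(y-p)o)$ is a probability vector in $y$, Gibbs' inequality gives $\Sigma(A')\le\iota(A')$. Hence $\iota(A')\ge\Sigma(A')\ge\iota(A)-Ce$. Exchanging $A$ and $A'$ gives $\iota(A)\ge\iota(A')-Ce$, and the first two claims follow. The last sum is linear in $A'$ with bounded coefficients, and it vanishes at $A'=A$.
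\end{IEEEproof}

Partition $[0,1]^d$ into $N$ equal cubes, with $LN^{-\alpha/d}\le\delta$. For a cube $l$ write $P(l)=P(X\in l)$ and $\rho(k|l)=E[\rho(k|X)\mid X\in l]$, and let $\Phi_{l,k}$ be the table with entries $P(X\in l,Y=y,f_k(S)=z)$. Cubes with $P(l)=0$ can be ignored, since our estimates vanish on them. Given estimated tables $\hat\Phi_{l,k}$, define
\[
\hat\mu(\rho)=\sum_{l,k}\rho(k|l)\mu_k(\hat\Phi_{l,k}),\quad
\hat I(\rho)=\sum_{l,k}\rho(k|l)\iota(\hat\Phi_{l,k}),\quad
\Err(\rho)=\sum_{l,k}\rho(k|l)\|\hat\Phi_{l,k}-\Phi_{l,k}\| .
\]
Let $O$ be the $(\hat\Phi_{l,k},\zeta)$-score of the prediction in a generic slot under $\rho$. Apply Lemma \ref{lem:score} with $A=\hat\Phi_{l,k}/P(l)$ and $A'=\phi_k(X)$, and average. With $e_1=\delta+\Err(\rho)$ and $e_2=\zeta+e_1\log(1/\zeta)$, we obtain
\begin{equation}\label{eq:plug}
\begin{gathered}
|\hat\mu(\rho)-\mu(\rho)|\le e_1,\qquad|\hat I(\rho)-I(\rho)|\le Ce_2,\\
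|EO|\le Ce_1,\qquad E\log(1+(Y-p)O)\ge I(\rho)-Ce_2 .
\end{gathered}
\end{equation}

A \emph{trainer} is a policy together with scores for its predictions, with $\zeta\ge1/T$. It is \emph{valid} if its generic score satisfies
\begin{equation}\label{eq:valid}
|EO|\le\xi,\qquad E\log(1+(Y-p)O)\ge b-(b-H)/4 ,
\end{equation}
where $\xi>0$ is a small constant fixed in Lemma \ref{lem:weights}.

We use the following list of \emph{candidate trainers}. Take a small constant $\zeta_0$ and a partition into a constant number of cubes with $LN^{-\alpha/d}\le\zeta_0^2$. A candidate assigns to each cube one classifier and one table with entries in $\zeta_0^2\mathbb Z\cap[0,1]$, and uses scores with $\zeta=\zeta_0$. There are at most $K^C$ candidates.

At least one candidate is valid. In each cube choose the $k$ that maximizes $\iota(\Phi_{l,k})$. By \eqref{eq:plug} with $\hat\Phi=\Phi$, this policy has information at least $b-C\zeta_0$. Take as its tables the $\Phi_{l,k}/P(l)$ rounded down. Then \eqref{eq:plug} gives \eqref{eq:valid} for small $\zeta_0$.

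\subsection{The algorithm}

A stage has inputs $\epsilon\le1/\Lambda$ and $a$, which determine $\gamma$, $w$ and $m$ through \eqref{eq:m}. With a small constant $c_1\le H/100$, fixed in Lemma \ref{lem:policy}, set
\[
\delta=\epsilon/\Lambda^3,\qquad\zeta=c_1w,\qquad F=\lceil1/\zeta\rceil,\qquad Q=\lceil1/m\rceil .
\]
The stage uses $N$ cubes, where $N$ is the least power of $2^d$ with $\max(L,1)N^{-\alpha/d}\le\delta$. Thus $1/\delta\le N\le C\delta^{-d/\alpha}$, and the partitions of successive stages are nested. Let $n$ be the least multiple of $F$ with
\begin{equation}\label{eq:n}
n\ge\Lambda^4KN/\delta^2+\Lambda B/\delta ,
\end{equation}
and let $n'=n-n/F$. Set $n_r=\lceil8wn/(b-H)\rceil$ if $\gamma\le m/2$, and $n_r=0$ otherwise. Fig.~\ref{fig:stage} describes a stage, and Fig.~\ref{fig:cod} describes CoD.

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\linewidth}\small
\textbf{Stage}($\epsilon$, $a$, policy $\rho$, fold scores, trainer):
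\begin{enumerate}
\item Use $Q$ consecutive blocks of $n+n_r$ slots. Split each block uniformly at random into $F$ \emph{folds} of size $n/F$ and a \emph{reserve} of size $n_r$. Independently make each block a \emph{training block} with probability $\min(1,\Lambda^2m)$.
\item In a reserve slot of a training block, follow the trainer and record its score $o_t$. In other reserve slots, follow $\rho$.
\item Make each fold slot \emph{blank} with probability $\zeta$. Make each blank slot a \emph{reference slot} with probability $\epsilon/\zeta$. Call $f_1$ in reference slots, and follow $\rho$ in all other fold slots. Record $o_t=0$ in blank slots, and the fold score of the prediction otherwise.
\item For each fold $\mathcal F$ of each block, list as $t_1,t_2,\dots$ the slots of the other folds in random order. In a training block, append the reserve in random order. Let
\[
Z_i=E_{y'\sim q}\prod_{u\le i}\big(1+(y'_{t_u}-p)o_{t_u}\big),\qquad
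v^i_t=\frac1{Z_i}E_{y'\sim q}\Big[(y'_t-p)\prod_{u\le i}\big(1+(y'_{t_u}-p)o_{t_u}\big)\Big].
\]
Call $\mathcal F$ \emph{rich} if $\log Z_{n'}\ge mn/8$, and \emph{poor} otherwise. For $t\in\mathcal F$, the weight $v_t$ is the average of $v_t^i$ over $0\le i<n'$ if $\mathcal F$ is rich. It is the average over $n'\le i<n'+n_r$ if $\mathcal F$ is poor, the block is a training block and $n_r>0$. Otherwise $v_t=0$.
\item Let $\mathcal T$ be the set of all fold slots. For a function $g$ of the record of a slot, let $\bar g$ be its average over $\mathcal T$, and let $D(g)=\sum_{t\in\mathcal T}v_t(g_t-\bar g)$. Let $g^{\rm ref}=z\one\{\text{reference slot}\}/\epsilon$. Let $g_{l,k,z}$ indicate a non-reference slot with context in $l$, classifier $k$ and prediction $z$. Return
\begin{gather*}
U=\max\Big(n,\sum_{t\in\mathcal T}v_t^2\Big),\qquad\hat\Gamma=D(g^{\rm ref})/\beta,\qquad\omega_l=\overline{\one\{x\in l\}}+1/N,\\
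\hat\Phi_{l,k}(y,z)=\frac{p_y\big[\bar g_{l,k,z}+(y-p)D(g_{l,k,z})/\hat\Gamma\big]_+}{(1-\epsilon)\rho(k|l)}\qquad(\hat\Phi=0\text{ if }\hat\Gamma\le0).
\end{gather*}
\end{enumerate}
\end{minipage}}
\caption{Pseudocode for one stage.}\label{fig:stage}
\end{figure}

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\linewidth}\small
\textbf{Classify or Decode (CoD):}
\begin{enumerate}
\item If $a<H/2$, replace $a$ by $0$. Let $\epsilon_j=2^{-j}/\Lambda$, and let $\rho_0$ be the uniform policy.
\item Stage $0$: for each candidate trainer run \textbf{Stage}($\epsilon_0$, $0$, $\rho_0$, zero scores, candidate). Keep the output with the largest $\hat\Gamma/U$.
\item From now on, the trainer calls in each cube of stage $0$ the $k$ that maximizes $\iota(\hat\Phi_{l,k})$. It uses the $(\hat\Phi_{l,k},1/\Lambda)$-scores of stage $0$.
\item For $j=0,1,\dots$, until slot $T$ is reached:
\begin{enumerate}
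\item From the output of stage $j$, form $\hat\Psi(\rho)=\hat\mu(\rho)-(a-\hat I(\rho))_+$. Among policies that are constant on its cubes, let $\tilde\rho$ maximize the concave function
\[
\hat\Psi(\rho)+\frac{\epsilon_j}{2K}\sum_l\omega_l\sum_k\log\rho(k|l).
\]
\item Set $\rho_{j+1}=(1-\epsilon_{j+1})\tilde\rho+\epsilon_{j+1}\rho_0$.
\item Run \textbf{Stage}($\epsilon_{j+1}$, $a$, $\rho_{j+1}$, fold scores, trainer). The fold scores are zero if $a=0$. Otherwise they are the $(\hat\Phi_{l,k},\zeta)$-scores, with the tables of stage $j$ and the $\zeta$ of stage $j+1$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{Pseudocode for CoD.}\label{fig:cod}
\end{figure}

\subsection{The weights are correlated with the labels}

In the next two lemmas we consider a stage that ends by slot $T$, and condition on everything before it. Define
\[
\Gamma=\sum_{t\in\mathcal T}v_t(y_t-p),\qquad V=\sum_{t\in\mathcal T}v_t^2 .
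\]

\begin{lemma}\label{lem:weights}
Suppose that the trainer is valid. Suppose also that either $a=0$ and the fold scores are zero, or $a\ge H/2$ and the score $O$ of a generic fold slot, blanks included, satisfies
\begin{equation}\label{eq:fold}
|EO|\le m/\Lambda,\qquad E\log(1+(Y-p)O)\ge a-Hw/100 .
\end{equation}
Then $\Gamma\ge cU$ whp.
\end{lemma}
\begin{IEEEproof}
Fix a fold $\mathcal F$. Its list has a first segment of length $n'$ and, in a training block, a second segment of length $n_r$. By definition $v_t^i\in[-p,1-p]$ and $Z_{i+1}/Z_i=1+v^i_{t_{i+1}}o_{t_{i+1}}$. By \eqref{eq:score}, the logarithm of this ratio is at most $C\Lambda$ in absolute value.

\emph{Step 1: growth of $Z$ gives good weights.}
Consider a nonempty segment, other than a first segment with $a=0$. Let $O$ be its generic score and let $\chi=E_1O-E_0O$. Then
\[
p_0p_1\chi=E[(Y-p)O]\ge E\log(1+(Y-p)O)\ge H/4 ,
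\]
so $H\le\chi\le C$. We have $E_yO=EO+(y-p)\chi$, and $\log(1+x)\le x-cx^2$ for $-1<x\le C$. Jensen's inequality therefore gives a constant $\kappa>0$ such that, for $v\in[-p,1-p]$,
\begin{equation}\label{eq:quad}
E_{y_t}\log(1+vO)\le\chi\,\varphi_t(v)+C|EO|,\qquad\varphi_t(v):=v(y_t-p)-\kappa v^2 .
\end{equation}

Condition on $t_1,\dots,t_i$ and their scores, which determine $v^i$. Let $\bar\varphi_i$ be the average of $\varphi_t(v_t^i)$ over the remaining slots of the block. The slot $t_{i+1}$ is uniform among these. By \eqref{eq:quad}, the conditional mean of $\log(Z_{i+1}/Z_i)$ is at most $\chi\bar\varphi_i+C|EO|$. If $\log Z$ grows by $\Delta$ over a segment of length $r$, Azuma's inequality gives whp
\[
\Delta\le\chi\sum_i\bar\varphi_i+Cr|EO|+\Lambda^2\sqrt r ,
\]
where the sum is over the $r$ steps of the segment.

Under the same conditioning, $\mathcal F$ is a uniformly random subset of the remaining slots. So whp the average of $\varphi_t(v_t^i)$ over $\mathcal F$ is at least $\bar\varphi_i-\Lambda/\sqrt{|\mathcal F|}$ for every $i$. Both $r$ and $|\mathcal F|$ are at least $cwn\ge c\Lambda^{13}/\epsilon^2$. Let $\bar v_t$ be the average of $v^i_t$ over the segment. Since $\varphi_t$ is concave, whp
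\begin{equation}\label{eq:batch}
\frac1{|\mathcal F|}\sum_{t\in\mathcal F}\varphi_t(\bar v_t)\ge\frac{\Delta}{\chi r}-C|EO|-\frac m\Lambda .
\end{equation}

\emph{Step 2: $Z$ must grow.}
Suppose that the block is a training block or that $n_r=0$. In $Z_{n'+n_r}$, keep only the sequences $y'$ that agree with $y$ on the block. By Assumption \ref{as:label},
\[
\log Z_{n'+n_r}\ge-H(n+n_r)-B+\sum_i\log\big(1+(y_{t_i}-p)o_{t_i}\big).
\]
Each segment is a uniformly random subset of the block, so whp $|\sum(y_t-p)|\le B+\Lambda\sqrt n$ over it. Given the list, the logarithms are independent and bounded by $C\Lambda$. Their sum over a segment of length $r$ is thus whp within $C\Lambda(B+\Lambda\sqrt n)$ of $rE\log(1+(Y-p)O)$. By \eqref{eq:n} this error is $o(mn/\Lambda)$. Using \eqref{eq:valid}, \eqref{eq:fold} and $n'\ge n(1-w/100)$, we get whp
\begin{equation}\label{eq:total}
\log Z_{n'+n_r}\ge\Big(\gamma-\frac w{50}-\frac m\Lambda\Big)n+\frac34(b-H)n_r .
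\end{equation}
This includes the case $a=0$, because zero scores then satisfy \eqref{eq:fold}.

If $\gamma>m/2$, then $n_r=0$ and $w\le2m$, so \eqref{eq:total} shows that every fold is rich. Now let $\gamma\le m/2$, and let $\mathcal F$ be a poor fold in a training block. Since $|\gamma|\le w$ and $m\le w$, the growth over its second segment is
\[
\Delta\ge\tfrac34(b-H)n_r-2wn\ge\tfrac12(b-H)n_r .
\]

\emph{Step 3: summing over folds.}
By \eqref{eq:batch}, a rich fold contributes at least $cm|\mathcal F|$ to $\sum_t\varphi_t(v_t)=\Gamma-\kappa V$. A poor fold in a training block contributes at least $c|\mathcal F|$, provided that $\xi$ is small enough. Every other fold contributes $0$.

If at least half of the blocks have at least half of their folds rich, the total is at least $cmQn\ge cn$. Otherwise more than $Q/2$ blocks have mostly poor folds. Richness is independent of the choice of training blocks. So one of these blocks is a training block except with probability $e^{-\Lambda^2/2}$, and that block contributes $cn$. In both cases $\Gamma\ge cn+\kappa V$.
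\end{IEEEproof}

\subsection{Estimation from the weights}

Each fold is used to compute the weights of the others, so the errors of the $F$ folds are dependent. A direct bound would lose a factor $F$ in variance, and with it the critical exponent. The next lemma avoids this loss because the weights depend on the data only through scores with few possible values. The set $\mathcal O$ of fold score values has at most $C/\zeta$ elements, and \eqref{eq:facts} gives
\begin{equation}\label{eq:few}
F/\zeta\le C/\epsilon,\qquad F|\mathcal O|\le C/\epsilon\le CN .
\end{equation}
For the policy $\rho$ of the stage and any policy $\rho'$, let $\Omega(\rho')=E\sum_k\rho'(k|X)/\rho(k|X)$.

\begin{lemma}\label{lem:est}
Suppose that $\rho$ is constant on the cubes and $\rho(k|l)\ge\epsilon/K$. For any trainer and any constant $c'>0$, the following hold whp.
\begin{enumerate}
\item[(i)] $|\hat\Gamma-\Gamma|\le CU\delta/\Lambda$.
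\item[(ii)] $P(l)\le2\omega_l$ for every cube $l$.
\item[(iii)] If $\Gamma\ge c'U$, then $\Err(\rho')\le\delta(1+\Omega(\rho')/K)$ for every policy $\rho'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The set $\mathcal T$ consists of an independent uniform sample of the same proportion from each block. Hence $|\sum_{t\in\mathcal T}(y_t-p)|\le B+\Lambda\sqrt{Qn}$ whp. Condition on the splits, the lists, the choice of training blocks and the reserve data. The records of the fold slots are then independent, and slot $t$ has the law of a generic fold slot given $Y=y_t$. Let $\mathcal T_i$ be the union of the $i$th folds of all blocks. The weights on $\mathcal T_i$ depend only on the scores outside $\mathcal T_i$.

For a function $g\ge0$ of the record, put $\tilde g(y,o)=E[g\mid Y=y,O=o]$ and $\Delta_g=E_1g-E_0g$, and let
\[
e(g)=\Lambda\sqrt{\frac{Eg^2+FE\tilde g^2}{n}}+\frac{\Lambda^2(\|g\|_\infty+F\|\tilde g\|_\infty)}n+\frac{B\,Eg}n .
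\]
We claim that whp
\begin{equation}\label{eq:conc}
|\bar g-Eg|\le Ce(g)/\sqrt Q,\qquad|D(g)-\Gamma\Delta_g|\le CUe(g).
\end{equation}
Note that $E_yg=Eg+(y-p)\Delta_g$ and $E_yg\le Eg/p_*$. The first bound thus follows from Bernstein's inequality and the bound on $\sum_{\mathcal T}(y_t-p)$. For the second, write
\[
D(g)-\Gamma\Delta_g=\sum_tv_t\big(g_t-\tilde g(y_t,o_t)\big)+\sum_tv_t\big(\tilde g(y_t,o_t)-E_{y_t}g\big)-(\bar g-Eg)\sum_tv_t .
\]
We bound the absolute values of the three terms. The last is at most $CUe(g)$, since $|\sum v_t|\le\sqrt{QnV}\le\sqrt Q\,U$.

For the middle term, apply Bernstein's inequality on each $\mathcal T_i$, given the scores outside it. Summing over $i$ and using Cauchy--Schwarz gives the bound $C\Lambda\sqrt{FVE\tilde g^2}+F\Lambda^2\|\tilde g\|_\infty$.

Given \emph{all} the scores, the summands of the first term are independent and centered. Their total variance is at most $\sum_tv_t^2E[g^2\mid y_t,o_t]$. Each summand of this variance is at most $\|g\|_\infty\|\tilde g\|_\infty$. Bernstein's inequality on each $\mathcal T_i$ therefore bounds the variance whp by $CVEg^2+CF\Lambda^2\|g\|_\infty\|\tilde g\|_\infty$. So the first term is whp at most
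\[
C\Lambda\sqrt{VEg^2}+C\Lambda^2\big(\|g\|_\infty+F\|\tilde g\|_\infty\big).
\]
Since $\sqrt V\le U/\sqrt n$ and $1\le U/n$, this proves \eqref{eq:conc}.

(i) For $g=g^{\rm ref}$ we have $\Delta_g=\beta$, $Eg\le1$ and $\|g\|_\infty\le1/\epsilon$. The function $\tilde g$ vanishes unless $o=0$, and $O=0$ has probability at least $\zeta$ under either label. Hence $\|\tilde g\|_\infty\le1/\zeta$, and so $E\tilde g^2\le1/\zeta$. By \eqref{eq:few} and \eqref{eq:n}, $e(g)\le C\delta/\Lambda$.

(ii) For $g=\one\{x\in l\}$, \eqref{eq:conc} gives $|\bar g-P(l)|\le P(l)/2+C\Lambda^2F/n\le P(l)/2+1/N$.

(iii) Let $g$ range over the indicators $g_{l,k,z}$, and put $u_g=1+F\|\tilde g\|_\infty$. Then $Eg^2+FE\tilde g^2\le u_gEg$. For each $(y,o)$ we have $\sum_g\tilde g(y,o)\le1$, so $\sum_g\|\tilde g\|_\infty\le2|\mathcal O|$. Therefore, by \eqref{eq:few},
\[
\sum_g\rho'(k|l)u_g\le2N+2F|\mathcal O|\le CN .
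\]
If $\Gamma\ge c'U$, then (i) and \eqref{eq:conc} give $|D(g)/\hat\Gamma-\Delta_g|\le Ce(g)+C(\delta/\Lambda)Eg$. Also $p_yE_yg=(1-\epsilon)\rho(k|l)\Phi_{l,k}(y,z)$, and $\sum_zEg_{l,k,z}\le\rho(k|l)P(l)$. By Cauchy--Schwarz,
\begin{align*}
\Err(\rho')&\le C\sum_g\frac{\rho'(k|l)}{\rho(k|l)}\Big(\Lambda\sqrt{\frac{u_gEg}n}+\frac{\Lambda^2u_g}n+\frac\delta\Lambda Eg\Big)\\
&\le C\Big(\Lambda\sqrt{\frac{N\Omega(\rho')}n}+\frac{\Lambda^2KN}{\epsilon n}+\frac\delta\Lambda\Big)
\le\frac{C\delta}\Lambda\Big(1+\sqrt{\Omega(\rho')/K}\Big).
\end{align*}
This implies (iii) for large $T$.
\end{IEEEproof}

\subsection{The regret of CoD}

For $a<H/2$ we have $m(\epsilon)\asymp\epsilon$ on $(0,1]$. Replacing such an $a$ by $0$ thus changes $\epsilon_T$ only by a constant factor, and we assume that this has been done. Define
\[
\Psi(\rho)=\mu(\rho)-(a-I(\rho))_+,\qquad G(\rho)=\mu^*-\Psi(\rho).
\]
The function $G$ is convex and takes values in $[0,3]$. By the definition of $\mathcal P(a,b)$, it vanishes at some policy $\rho^*$. A small $G$ means both small regret and nearly $a$ nats of information. Let $\Omega_j$, $\Err_j$ and $\delta_j$ refer to stage $j$.

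\begin{lemma}\label{lem:policy}
Whp, $G(\rho_j)\le11\epsilon_j$ for every stage $j\ge1$ that starts by slot $T$.
\end{lemma}
\begin{IEEEproof}
We show by induction that every completed stage satisfies Lemma \ref{lem:est}(ii) and, for all policies $\rho'$,
\begin{equation}\label{eq:ind}
\Omega_j(\rho')\le16K\big(1+G(\rho')/\epsilon_j\big),\qquad\Err_j(\rho')\le\delta_j\big(1+\Omega_j(\rho')/K\big).
\end{equation}

In stage $0$ we have $\Omega_0\equiv K$. A valid candidate has $\Gamma\ge cU$ by Lemma \ref{lem:weights}. By Lemma \ref{lem:est}(i), the run that is kept has $\Gamma\ge cU/2$, and Lemma \ref{lem:est}(iii) gives \eqref{eq:ind}. In particular $\Err_0\le2\delta_0$ for all policies. By \eqref{eq:plug}, the policy chosen in step 3 of CoD has information at least $b-o(1)$, and the resulting trainer is valid.

Suppose that \eqref{eq:ind} holds for stage $j$. By \eqref{eq:plug} with $\zeta=\delta_j$,
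\[
|\hat\Psi(\rho')-\Psi(\rho')|\le C\Lambda\delta_j\big(1+G(\rho')/\epsilon_j\big)\le\tfrac12\big(\epsilon_j+G(\rho')\big).
\]
The objective in step 4(a) has a nonpositive derivative at $\tilde\rho$ in the direction of the policy with values $\rho'(k|l)$. Since $\hat\Psi$ is concave and $\sum_l\omega_l=2$, it follows that
\[
\frac{\epsilon_j}{2K}\sum_l\omega_l\sum_k\frac{\rho'(k|l)}{\tilde\rho(k|l)}
\le\epsilon_j+\hat\Psi(\tilde\rho)-\hat\Psi(\rho')
\le2\epsilon_j-\tfrac12G(\tilde\rho)+\tfrac32G(\rho').
\]
Taking $\rho'=\rho^*$ gives $G(\tilde\rho)\le4\epsilon_j$, and hence $G(\rho_{j+1})\le11\epsilon_{j+1}$ by convexity. Since $P(l)\le2\omega_l$ and $\rho_{j+1}\ge\tilde\rho/2$, the same display gives the first part of \eqref{eq:ind} for $j+1$.

Next, \eqref{eq:ind} for stage $j$ gives $\Err_j(\rho_{j+1})\le C\delta_j$. Also $I(\rho_{j+1})\ge a-11\epsilon_{j+1}$. Blanking multiplies both $EO$ and $E\log(1+(Y-p)O)$ by $1-\zeta$. So if $a\ge H/2$, then \eqref{eq:plug} shows that the fold scores of stage $j+1$ satisfy
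\[
|EO|\le C\delta_j,\qquad E\log(1+(Y-p)O)\ge a-C\epsilon_{j+1}-Cc_1w .
\]
Here $\epsilon_{j+1}\le w/\sqrt\Lambda$. Thus \eqref{eq:fold} holds when $c_1$ is small enough. Lemmas \ref{lem:weights} and \ref{lem:est} complete the induction step.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{th:main}]
The expected reward of a fixed policy $\rho$ in slot $t$ is $\mu(\rho)$ plus a fixed multiple of $y_t-p$. Its sum over an interval $J$ is therefore within $2B$ of $|J|\mu(\rho)$.

The stages are deterministic intervals. Given the past, every slot of stage $j\ge1$ uses the same mixture of $\rho_j$, $f_1$ and the trainer. The weight of $f_1$ is at most $\epsilon_j$. The weight of the trainer is $0$ if $\gamma>m/2$, and otherwise at most $C\Lambda^2mw\le C\Lambda^2\epsilon_j$ by \eqref{eq:facts}. Let $T_j=Q(n+n_r)$ be the length of the stage. By Lemma \ref{lem:policy}, the stage contributes at most $C\Lambda^2\epsilon_j\min(T_j,T)+CB$ to the regret.

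The first stage with $\epsilon_j\le\epsilon_T$ has $T_j\ge K\epsilon_j^{-2-d/\alpha}/m(\epsilon_j)\ge T$. It is the last stage if it is reached, and it contributes at most $C\Lambda^2\epsilon_TT+CB$. For each of the $O(\Lambda)$ earlier stages,
\[
\epsilon_jT_j\le\Lambda^C\,\frac{K\epsilon_j^{-1-d/\alpha}+\sqrt T}{m(\epsilon_j)}\le\Lambda^C\,\frac{K\epsilon_T^{-1-d/\alpha}+\sqrt T}{m(\epsilon_T)}\le3\Lambda^CT\epsilon_T .
\]
The last step uses $K\epsilon_T^{-1-d/\alpha}=T\epsilon_Tm(\epsilon_T)\ge\max(\epsilon_T^{-2},T\epsilon_T^2/3)\ge\sqrt{T/3}$.

Stage $0$ lasts at most $K^C\Lambda^C\sqrt T$ slots. Since $T\epsilon_T\ge cT^{2/3}$, this and the terms in $B$ are within the bound when $c_0$ is small enough.
\end{IEEEproof}

\section{Lower Bounds on the Regret}\label{sec:lower}

The hard problems use classifiers that act as channels $W_\theta$. If the labels were i.i.d.\ Bernoulli$(p)$, the predictions would be i.i.d.\ Bernoulli$(p)$ for every $\theta$, and would reveal nothing. We first show that a random code has nearly the same effect, even when the learner knows the code and chooses the channels adaptively.

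\subsection{A compressible source that hides the accuracies}

\begin{lemma}\label{lem:cover}
Fix $\bar\theta<1$. Let $\Theta\subset[0,\bar\theta]$ have at most four elements, and let $\theta^+\in\Theta$. Let $n\le T$ and $\eta\in(0,1]$ satisfy $\eta^2n\ge c\Lambda^2$, and let $r\ge i(\theta^+)+4\eta$. Draw $M=\lceil e^{rn}\rceil$ words of length $n$ with i.i.d.\ Bernoulli$(p)$ symbols. Whp this codebook has the following property.

Send a uniformly chosen codeword through channels $W_{\theta_1},\dots,W_{\theta_n}$. Each $\theta_t\in\Theta$ may be any randomized function of the codebook and the earlier outputs, provided that $\theta_t>\theta^+$ at most $\eta n/\log(1/p_*)$ times. Then the output law is within $e^{-c'\Lambda^2}$ of the i.i.d.\ Bernoulli$(p)$ law $\pi$ in total variation, for a constant $c'>0$.
\end{lemma}
\begin{IEEEproof}
For $\boldsymbol\theta\in\Theta^n$ and words $y,z$, put $\lambda(y,z)=\sum_t\log\big(W_{\theta_t}(z_t|y_t)/p_{z_t}\big)$. Let $\Xi(\boldsymbol\theta,z)$ be the average over the codewords $y$ of $e^{\lambda}\one\{\lambda\le(r-\eta)n\}$. Its $M$ terms are independent, lie in $[0,e^{(r-\eta)n}]$ and have mean at most $1$. By Chernoff's bound,
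\[
P\big(\Xi>1+e^{-\eta n/3}\big)\le\exp\big(-e^{\eta n/3}/3\big).
\]
So whp $\Xi\le1+e^{-\eta n/3}$ for all of the at most $8^n$ pairs $(\boldsymbol\theta,z)$.

Call a word balanced if $|\sum_t(y_t-p)|\le\eta n/\log(1/p_*)$. By the inequalities of Hoeffding and Markov, whp all but a fraction $e^{-c\Lambda^2}$ of the codewords are balanced. Fix a codebook with both properties. By convexity it suffices to consider deterministic rules $\boldsymbol\theta(z)$.

Given the codeword and the earlier outputs, the $t$th term of $\lambda$ is bounded and has mean $\mathrm{KL}(W_{\theta_t}(\cdot|y_t)\,\|\,\mathrm{Bernoulli}(p))$. This mean is at most $\log(1/p_*)$. It is also nondecreasing in $\theta_t$, being nonnegative, convex and zero at $0$. For a balanced codeword, the means therefore sum to at most $n\,i(\theta^+)+2\eta n\le(r-2\eta)n$. By Azuma's inequality, the event $\mathcal E=\{\lambda>(r-\eta)n\}$ has probability at most $e^{-c\Lambda^2}$.

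The output law is $P(z)=\pi(z)\,\Xi(\boldsymbol\theta(z),z)+P(z,\mathcal E)$. Hence $\sum_z(P(z)-\pi(z))_+\le e^{-\eta n/3}+P(\mathcal E)$.
\end{IEEEproof}

We build the source $q$ from these codes. Choose a period $n^+$ with $n\le n^+\le\sqrt T$ and $\log M\le Hn^+$. The first $n$ slots of each complete period form a \emph{coded block}. It carries an independent uniform word from a codebook drawn for that period. All other slots are \emph{public}, and the $j$th public slot has the label $\lfloor jp\rfloor-\lfloor(j-1)p\rfloor$.

An interval $J$ meets at most $|J|/n^++2$ periods. So $q(y_J)\ge e^{-H|J|-B}$ for every $y$ in the support of $q$. Averaged over the codebooks, the coded labels are i.i.d., so the frequency condition holds whp. By Markov's inequality we can fix codebooks that all have the property of Lemma \ref{lem:cover}, and for which $y\sim q$ satisfies Assumption \ref{as:label} with probability at least $1-1/T$.

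In the problems below, the regret lies in $[0,2T]$ for every $y$. At an additive cost of $2$, it thus suffices to bound the Bayes regret of deterministic algorithms when $y\sim q$.

\subsection{The sublinear regimes}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $\epsilon=\epsilon_T$, with $w$ and $m$ as in \eqref{eq:m}, and let $\delta=\epsilon/\Lambda^3$. Put $\theta_a=i^{-1}(a)$ and $\theta_b=i^{-1}(b)$.

\emph{The problems.}
Contexts are uniform and independent of the labels. At context $x$, classifier $k$ acts as the channel $W_{\theta_k(x)}$. Classifiers $1$ and $2$ are \emph{costly}: they have cost $1$, with $\theta_1\equiv\beta$ and $\theta_2\equiv\theta_b$. The other $K'=K-2\ge2$ classifiers are free.

Partition the context space into $N=\lfloor(L/(4\delta))^{1/\alpha}\rfloor^d$ equal cubes. For each cube $l$, let $\tau_l$ be a $4N^{1/d}$-Lipschitz function with values in $[0,1]$ that vanishes outside the interior of $l$. We choose it equal to $1$ on the \emph{core} of $l$, the concentric cube of half the side. Draw independent indices $\nu_l$, each equal to $0$ with probability $1/2$ and otherwise uniform on the free classifiers. For a free $k$, set
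\[
\theta_k(x)=\theta_a+\delta\sum_l\one\{\nu_l=k\}\tau_l(x).
\]
Assumptions \ref{as:holder} and \ref{as:ref} hold. An optimal policy calls a free classifier with the largest $\theta_k(x)$, so every such problem lies in $\mathcal P(a,b)$.

Given the label $y$, the channel $W_\theta$ is correct with probability $\theta+(1-\theta)p_y$. So for either label, no call has negative expected regret against this optimal policy. A costly call has regret at least $p_*$. In the core of a cube with $\nu_l\ne0$, a call to any classifier other than $\nu_l$ has regret at least $p_*\delta$.

\emph{The source.}
Use $\theta^+=\theta_a+\delta$, $\Theta=\{\beta,\theta_b,\theta_a,\theta^+\}$ and
\[
n=\lceil\Lambda^2/\epsilon\rceil,\qquad r=a+w,\qquad\eta=w/5,\qquad n^+=\lceil(\log M)/H\rceil .
\]
Lemma \ref{lem:cover} applies because $w^2\ge4\epsilon$ and $i(\theta^+)\le a+C\delta\le a+\eta$. Since $r=H+2m$ and $mn\ge\Lambda^2/3$, we have $0\le n^+-n\le Cmn$. Also $n^+\le C\Lambda^2T^{1/3}\le\min(\sqrt T,mT)$. So there are at most $CmT$ public slots.

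Call a coded block \emph{broken} if the learner makes more than $\eta n/\log(1/p_*)$ costly calls in it. Call a slot \emph{exposed} if it is public or lies in a broken block. Let $N_{l,k}$ count the exposed slots with $x_t\in l$ and $k_t=k$. We may assume that the Bayes regret is at most $\epsilon T$. The expected number of costly calls is then at most $\epsilon T/p_*$. Hence, by \eqref{eq:facts},
\begin{equation}\label{eq:exposed}
\sum_{l,k}EN_{l,k}\le CmT+C\epsilon T/w\le CmT .
\end{equation}

\emph{Only exposed slots carry information.}
Fix a cube $l$, a free classifier $k$ and the indices of all other cubes. Let $\mathbb P$ and $\mathbb P'$ be the laws of the observations when $\nu_l=0$ and when $\nu_l=k$. We claim that
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P\|\mathbb P')\le C\Lambda^2\delta^2\,E_{\mathbb P}N_{l,k}+1/T .
\end{equation}
Apply the chain rule over public slots and coded blocks. A public slot contributes at most $C\delta^2$ if $x_t\in l$ and $k_t=k$, and nothing otherwise.

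For a coded block, condition on the past and on the contexts of the block. Its codeword is still uniform. Let $P(z)$ and $P'(z)$ be the two laws of its output word. The word $z$ determines the calls, and so determines whether the block is broken. For a codeword $y$, let $\ell=\log\big(P(z|y)/P'(z|y)\big)$. If the block has $n_{l,k}$ calls to $k$ with context in $l$, then
\[
|\ell|\le C\delta n_{l,k}\le C\delta n\le1 .
\]
The divergence of the block is $\sum_z\sigma(P(z),P'(z))$, where $\sigma(s,s')=s\log(s/s')-s+s'$ is nonnegative and jointly convex.

On unbroken words we use $\sigma(s,s')\le(s-s')\log(s/s')$, which is at most $|s-s'|$ here. Modify the learner so that it calls a free classifier whenever a costly call would break the block. This does not change the probabilities of unbroken words. Each free classifier is a mixture of $W_{\theta_a}$ and $W_{\theta^+}$, so Lemma \ref{lem:cover} applies to the modified learner under both laws. Unbroken words therefore contribute at most $e^{-c\Lambda^2}$.

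By convexity, broken words contribute at most
\[
E\big[\one\{\text{broken}\}(\ell-1+e^{-\ell})\big]\le E\big[\one\{\text{broken}\}\ell^2\big].
\]
The number of contexts of the block that fall in $l$ is binomial with mean $n/N\le Cn\delta\le1$. Whp it is at most $\Lambda^2$, and then $\ell^2\le C\Lambda^2\delta^2n_{l,k}$. In all cases $\ell^2\le1$. Averaging over the contexts and summing over the blocks proves \eqref{eq:kl}.

\emph{The regret.}
Since $\nu_l=0$ has probability $1/2$, we have $E[N_{l,k}\mid\nu_l=0]\le2EN_{l,k}$. Average \eqref{eq:kl} over $l$, $k$ and the other indices. By \eqref{eq:exposed} and \eqref{eq:eps}, the result is at most
\[
\frac{C\Lambda^2\delta^2mT}{K'N}+\frac1T\le C\Lambda^2(\delta/\epsilon)^{2+d/\alpha}+\frac1T=o(1).
\]
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P$ and $\mathbb P'$ is $o(1)$.

The context $x_t$ is independent of the past. Given that it lies in the core of $l$, the probability of $k_t=k$ under $\mathbb P$ averages to at most $1/K'\le1/2$ over $k$. Under $\mathbb P'$, its average over $l$, $k$ and the other indices is therefore at most $1/2+o(1)$. The cores have total volume $2^{-d}$, and $\nu_l\neq0$ with probability $1/2$. So the Bayes regret is at least $c\delta T\ge\Lambda^{-4}\epsilon T+2$.
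\end{IEEEproof}

\subsection{The linear regime}

\begin{IEEEproof}[Proof of Theorem \ref{th:linear}]
Let $\theta_b=i^{-1}(b)$, $\theta^+=\max(\beta,\theta_b)$ and $\eta=(H-i(\theta^+))/5$. Build the source with $\Theta=\{0,\beta,\theta_b\}$, $r=H-\eta$ and $n=n^+=\lceil\Lambda^2\rceil$. Its only public slots are the fewer than $n$ slots at the end.

Let contexts be uniform and independent of the labels. Classifier $1$ acts as $W_\beta$ and has cost $1$, and all other classifiers are free. One of classifiers $2$ and $3$, chosen uniformly, acts as $W_{\theta_b}$. The rest act as $W_0$. Both problems lie in $\mathcal P(a,b)$.

By Lemma \ref{lem:cover}, the predictions in the coded blocks are within $o(1)$ of i.i.d.\ noise in total variation, in both problems. So in every coded slot the learner misses the good classifier with probability at least $1/2-o(1)$. Each miss costs at least $p_*\theta_b$.
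\end{IEEEproof}

\section{Consequences and Limitations for Stream Mining}\label{sec:disc}

\subsection{Bursty labels}

Suppose that the label changes at most $s|J|+\sqrt T$ times in every interval $J$, where $0<s<1/2$, and that the frequency condition holds. For large $T$, Assumption \ref{as:label} then holds with $H=h(s)$ and with $q$ the symmetric Markov chain of switching probability $s$. The weights of CoD can be computed by the forward--backward recursion.

For example, $p=1/2$ and $s=0.01$ give $H\approx0.056$. By Fano's inequality, a policy with accuracy $0.67$ has information at least $\log2-h(0.33)\approx0.059$. So under Assumptions \ref{as:holder} and \ref{as:ref}, CoD attains the supervised exponent whenever an optimal policy is at least $67\%$ accurate. The switching times need not be random.

\subsection{Scope of the results}

The threshold describes what compressibility alone guarantees. Particular sources, such as Markov chains, can be learnable below it \cite{abraham}. We do not treat the boundary $b=H$.

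Some side information such as Assumption \ref{as:ref} is unavoidable. If $p=1/2$ and $q$ is symmetric, then flipping all labels and exchanging $P_0$ with $P_1$ leaves the observations unchanged and reverses every accuracy. We do not claim that the exact value of $\beta$ is always needed.

As in \cite{source}, the learner outputs the prediction of the classifier that it calls. Unlike \cite{source}, we take the contexts to be stochastic given the labels. CoD needs $a$ and $b$ as inputs, and for a general $q$ its weights may be expensive to compute. We have not optimized the constants or the logarithmic factors.

\section{Conclusion}\label{sec:conc}

Under Assumptions \ref{as:label}--\ref{as:ref}, we determined up to logarithmic factors the minimax regret of a learner that calls one classifier per instance and never sees a label. When an optimal policy extracts more information than the entropy rate of the labels, the learner attains the supervised exponent. When only a suboptimal policy is guaranteed to do so, the regret is polynomially larger. The equation $m(m-\gamma)=\epsilon$ describes the passage between these regimes and yields the critical exponent $(3\alpha+2d)/(5\alpha+2d)$. Adaptation to unknown $a$, multiclass labels and drifting class-conditional laws remain open.

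\end{document}
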